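# Small-Field Expansion of the Magnetoconductance Autocorrelation Function without Supersymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short derivation of the expansion found by Gossiaux, Pluhař and Weidenmüller for the magnetoconductance autocorrelation function of a chaotic billiard. The billiard is modelled by the Gaussian unitary ensemble in the limit of large dimension and is ideally coupled to two leads with $M/2$ channels each. The expansion parameter $t$ is proportional to the square of the field difference. We obtain the terms up to order $t^2$ for every even $M\ge4$, and up to order $t$ for $M=2$. All of them follow from one formula for the Laplacian of the conductance, averaged at a single value of the field. The calculation is done by hand and uses no anticommuting variables. We also bound the remainder, and we show that for $M=2$ it is not of order $t^2$.

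---

The conductance of a ballistic microstructure with chaotic classical dynamics fluctuates when an external magnetic field is varied [1]. The fluctuations are characterized by the autocorrelation function $C(t,M)$. Here $M$ is the total number of channels in two equal ideal leads, and $t$ is proportional to the square of the field difference. For $M\gg1$, semiclassical theory [2] and the supersymmetry method [3,4] give a squared Lorentzian. For arbitrary even $M$ and broken time-reversal symmetry, Gossiaux, Pluhař and Weidenmüller [5] found that the expansion of $C$ at small $t$ begins with

$$
C_{AE}(t,M)=\frac{M^2}{4(M^2-1)}-\frac{4M^3}{(M^2-1)^2}\,t+\frac{16M^2(3M^4-11M^2+36)}{(M^2-1)^2(M^2-4)(M^2-9)}\,t^2 . \tag{1}
$$

For $M=2$ the last term is to be omitted. The regime of large $t$ was treated in Ref. [6].

The derivation in Ref. [5] starts from an integral over 16 commuting and 16 anticommuting variables. It requires an integral theorem for the boundary terms that arise in polar coordinates, and it depends on computer algebra. We know of no other derivation of the quadratic term.

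In the present paper we obtain Eq. (1) from Dyson's Brownian motion of the Hamiltonian [7], whose use for parametric correlations is well known in the case of energy levels [8]. (Brownian motion of the scattering matrix itself [9] is a different model.) Since the generator of the motion is symmetric, it has to be applied only once to reach the order $t^2$. The result contains the scattering matrix $S$, the time-delay matrix $Q$, and one further number $\rho$, the real part of the trace of the propagator. A single change of variables yields all we need to know about their joint distribution.

The closest earlier work is that of Brouwer, Frahm and Beenakker [10]. They found the joint distribution of $S$, $Q$ and the first parametric derivative of $S$. This is the information that enters the linear term of Eq. (1); see also Ref. [11]. For the quadratic term we need, in addition, the mean of $\rho^2$ at fixed $Q$. To find it we follow Brouwer [12] in passing to the Cauchy ensemble, and we use a block factorization that goes back to Hua [13,14]. The moments of $Q$ were calculated by Novaes [15]. We rederive what we need from these works.

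In Section 1 we define the model, state the result precisely, and calculate the Laplacian of the conductance. The distribution of $S$, $Q$ and $\rho$ is the subject of Section 2. Eq. (1) is obtained in Section 3, and Section 4 gives a summary. The Appendices justify the change of ensemble and estimate the remainder.

## 1. Formulation of the Problem

### 1.1 The Model

We use the model of Ref. [5] and choose the unit of energy so that the mean level spacing at the Fermi energy $E=0$ is $\pi$. The Hamiltonians for the two fields are

$$
H^{(1)}=H^{(I)}-\sqrt{t/N}\,H^{(II)},\qquad H^{(2)}=H^{(I)}+\sqrt{t/N}\,H^{(II)} . \tag{2}
$$

The $N\times N$ matrices $H^{(I)}$ and $H^{(II)}$ are drawn independently from the Gaussian unitary ensemble (GUE) with density proportional to $\exp(-\operatorname{tr}H^2/2N)$.

The coupling to the leads is an $N\times M$ matrix $w$, and ideal coupling means $w^\dagger w=N$. By unitary invariance we may take for $w$ the first $M$ columns of $\sqrt N\,\mathbf 1_N$. For a Hamiltonian $H$, the propagator and the scattering matrix are

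$$
G=(iww^\dagger-H)^{-1},\qquad S=1-2i\,w^\dagger Gw . \tag{3}
$$

In terms of $K=w^\dagger H^{-1}w$ they read

$$
G=-H^{-1}-iH^{-1}w\,(1-iK)^{-1}w^\dagger H^{-1},\qquad S=\frac{1+iK}{1-iK}. \tag{4}
$$

The conductance $g$ is the sum of $|S_{ab}|^2+|S_{ba}|^2$ over $a\le M/2<b$. Let $\Lambda=\operatorname{diag}(\mathbf 1_{M/2},-\mathbf 1_{M/2})$. Since $S$ is unitary,

$$
g=\tfrac12(M-f),\qquad f=\operatorname{tr}(\Lambda S\Lambda S^\dagger),\qquad |f|\le M. \tag{5}
$$

Let $C_N(t,M)$ be the covariance of $g(H^{(1)})$ and $g(H^{(2)})$. We shall prove the following statement.

*For every even $M\ge2$ and for $0\le t\le1$,*

$$
\limsup_{N\to\infty}\,\bigl|C_N(t,M)-C_{AE}(t,M)\bigr|\le \mathrm{const}(M,\gamma)\;t^{\gamma}. \tag{6}
$$

*Here $\gamma=3$ for $M\ge6$. For $M=4$, any $\gamma$ with $2<\gamma<5/2$ is allowed. For $M=2$, where $C_{AE}$ ends with the linear term, any $\gamma$ with $1<\gamma<3/2$ is allowed.*

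The function $C(t,M)$ of Ref. [5] is by definition the limit of $C_N(t,M)$. We neither use nor prove the existence of that limit, since Eq. (6) holds for every limit point.

We write $\langle\cdots\rangle_N$ for the GUE average. The sign $\lesssim$ denotes an inequality up to a constant that depends only on $M$.

### 1.2 Brownian-Motion Approach

We divide both Hamiltonians (2) by $\sqrt{1+t/N}$. This multiplies $K$ by $1+O(t/N)$. The eigenphases of $S$ are $2\arctan x$, with $x$ an eigenvalue of $K$, and $x\,\mathrm d(\arctan x)/\mathrm dx$ is bounded. Hence $S$ changes by $O(t/N)$, uniformly in $H$.

The rescaled Hamiltonians are GUE matrices with correlation coefficient $(N-t)/(N+t)$. We write this number as $e^{-\tau/N}$, so that $\tau\to2t$ for $N\to\infty$. The pair is then distributed like the values at times $0$ and $\tau$ of the stationary Ornstein–Uhlenbeck process with generator

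$$
\mathcal L=\Delta-\frac1N\,H\cdot\nabla . \tag{7}
$$

The Laplacian and the gradient refer to the Euclidean norm $(\operatorname{tr}H^2)^{1/2}$. The operator $-\mathcal L$ is self-adjoint and nonnegative with respect to the GUE weight, and

$$
4\,C_N(t,M)=\langle f\,e^{\tau\mathcal L}f\rangle_N-\langle f\rangle_N^2+O(t/N). \tag{8}
$$

We expand the exponential, and in the quadratic term we let one factor $\mathcal L$ act to the left. The second term of Eq. (7) drops out for $N\to\infty$, which leads to

$$
4\,C\simeq\langle f^2\rangle-\langle f\rangle^2+2t\,\langle f\,\Delta f\rangle+2t^2\,\langle(\Delta f)^2\rangle . \tag{9}
$$

Brackets without index denote the average over the limiting distribution of Section 2. In Appendix 5.2 we prove that Eq. (9), without its last term if $M=2$, holds with the accuracy stated in Eq. (6). It remains to calculate $\Delta f$ and the averages.

### 1.3 The Laplacian of the Conductance

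We define

$$
\Psi=Gw,\qquad Q=\Psi^\dagger\Psi,\qquad p_m=\operatorname{tr}Q^m,\qquad \rho=\operatorname{Re}\operatorname{tr}G . \tag{10}
$$

The matrix $Q$ is the Wigner–Smith time-delay matrix in units of the Heisenberg time [16]. The identity $G^\dagger-G=2iGww^\dagger G^\dagger$ gives

$$
w^\dagger G=S\Psi^\dagger,\qquad \operatorname{tr}G=\rho-ip_1 . \tag{11}
$$

Let $V_a$ be an orthonormal basis of the Hermitian $N\times N$ matrices, and let $\partial_a$ be the derivative along $V_a$. Then

$$
\partial_aG=GV_aG,\qquad \sum_a(V_a)_{\mu\nu}(V_a)_{\mu'\nu'}=\delta_{\mu\nu'}\delta_{\nu\mu'} . \tag{12}
$$

In particular $\sum_aV_aYV_a=(\operatorname{tr}Y)\mathbf 1_N$, and $\Delta G=2G^2\operatorname{tr}G$. With Eq. (11) we find

$$
\partial_aS=-2iS\,\Psi^\dagger V_a\Psi,\qquad \Delta S=-4(p_1+i\rho)\,SQ,\qquad \sum_a\partial_aS\,\Lambda\,\partial_aS^\dagger=4\operatorname{tr}(Q\Lambda)\,SQS^\dagger .
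$$

We put $\Sigma=S^\dagger\Lambda S$. The product rule yields

$$
f=\operatorname{tr}(\Sigma\Lambda),\qquad \Delta f=-4\operatorname{tr}\bigl(\Sigma\,\mathcal T(\Lambda)\bigr), \tag{13}
$$

where $\mathcal T$ is the linear map on $M\times M$ matrices given by

$$
\mathcal T(Y)=(p_1+i\rho)\,QY+(p_1-i\rho)\,YQ-2Q\operatorname{tr}(QY). \tag{14}
$$

This map preserves Hermiticity, annihilates the unit matrix, and has traceless values.

## 2. The Distribution at a Fixed Field

Eq. (13) involves only $S$, $Q$ and $\rho$. For the error estimates we also keep track of

$$
h=1+|\operatorname{tr}G|^2+\operatorname{tr}G^\dagger G . \tag{15}
$$

For $s\ge0$, let $\mathcal C(n,s)$ be the ensemble of Hermitian $n\times n$ matrices $J$ with density proportional to $\det(1+J^2)^{-n-s}$. The case $s=0$ is the Cauchy ensemble, in which $(1+iJ)(1-iJ)^{-1}$ is Haar distributed on $\mathrm U(n)$ [13,17].

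We show in Appendix 5.1 that $(S,Q,\rho,h)$ converges in distribution for $N\to\infty$, and that the limit is the same whether $H$ is drawn from the GUE or $NH^{-1}$ from $\mathcal C(N,0)$. In this section we make the second choice. Averages at finite dimension are denoted by $\mathrm E$.

### 2.1 Block Coordinates

Let $J$ be drawn from $\mathcal C(n,s)$. We split off a corner $K$ of dimension $m$ and introduce variables $c$ and $Z$ by

$$
J=\begin{pmatrix}K&b^\dagger\\ b&d\end{pmatrix},\qquad b=c\,(1-iK),\qquad d=cKc^\dagger+R^{1/2}ZR^{1/2},\qquad R=1+cc^\dagger . \tag{16}
$$

The Schur complement of $1-iK$ in $1-iJ$ is

$$
1-id+c(1+iK)c^\dagger=R^{1/2}(1-iZ)R^{1/2}.
$$

Therefore $\det(1+J^2)=\det(1+K^2)\,(\det R)^2\det(1+Z^2)$. The change of variables is triangular, with Jacobian $[\det(1+K^2)\det R]^{n-m}$. The density of $(K,c,Z)$ is thus proportional to

$$
\det(1+K^2)^{-m-s}\;\det(1+c^\dagger c)^{-n-m-2s}\;\det(1+Z^2)^{-n-s}. \tag{17}
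$$

The three matrices are independent. The corner $K$ belongs to $\mathcal C(m,s)$, and $Z$ belongs to $\mathcal C(n-m,s+m)$.

The case $m=1$ gives the second moments of $J$ for $s\ge1$ and $n\ge2$. The element $z=J_{11}$ has density proportional to $(1+z^2)^{-1-s}$. Hence $\mathrm Ez^2=1/(2s-1)$, and $\mathrm E|z|^{2s}$ is finite. By unitary invariance and polarization, $\mathrm E|J_{jl}|^{2s}$ is bounded independently of $n$ for all $j,l$.

Unitary invariance also implies, for every fixed Hermitian $Y$,

$$
\mathrm E(\operatorname{tr}YJ)^2=\alpha(\operatorname{tr}Y)^2+\beta\operatorname{tr}Y^2 ,
$$

where $\alpha=\mathrm EJ_{11}J_{22}$, $\beta=\mathrm E|J_{21}|^2$ and $\alpha+\beta=\mathrm Ez^2$. By Eq. (16), $J_{21}=c_1(1-iz)$, and $J_{22}$ equals $z|c_1|^2$ plus a term odd in $Z$. Thus $\beta/\alpha=(1+\mathrm Ez^2)/\mathrm Ez^2=2s$, and

$$
\mathrm E(\operatorname{tr}YJ)^2=\frac{(\operatorname{tr}Y)^2+2s\operatorname{tr}Y^2}{4s^2-1}. \tag{18}
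$$

### 2.2 The Limiting Distribution

We now take $J=NH^{-1}$, $n=N$, $s=0$ and $m=M$. The corner $K$ is then the matrix that appears in Eq. (4), and that equation becomes

$$
-NG=\begin{pmatrix}K(1-iK)^{-1}&Sc^\dagger\\ c&R^{1/2}ZR^{1/2}+icc^\dagger\end{pmatrix}. \tag{19}
$$

The upper left block has norm at most one. We read off

$$
Q=\frac{c^\dagger c}{N}+O(1/N),\qquad \rho=-\frac{\operatorname{tr}RZ}{N}+O(1/N), \tag{20}
$$

with errors that are uniform in $H$. Four properties of the limiting distribution follow.

(i) *The matrix $S$ is Haar distributed and independent of $(Q,\rho)$. The distribution of $(Q,\rho)$ is invariant under $Q\to U^\dagger QU$ for unitary $U$.*

Indeed, $S$ depends only on $K$, which belongs to $\mathcal C(M,0)$. The substitution $c\to cU$ changes neither $R$ nor the density (17).

(ii) *The matrix $\Gamma=Q^{-1}$ has the Wishart density proportional to $(\det\Gamma)^Me^{-\operatorname{tr}\Gamma}$ on the positive matrices.*

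To see this, we write the density of $c$ as

$$
\det(1+c^\dagger c)^{-N-M}\propto\int_{\Gamma>0}\mathrm d\Gamma\,(\det\Gamma)^N\,e^{-\operatorname{tr}\Gamma(1+c^\dagger c)} .
$$

We regard the integrand as a joint density of $c$ and $\Gamma$. At fixed $\Gamma$, the $N-M$ rows of $c$ are independent Gaussian vectors with covariance $\Gamma^{-1}$. Integration over them gives a factor $(\det\Gamma)^{M-N}$ and leaves the stated density. By the law of large numbers, $c^\dagger c/N\to\Gamma^{-1}$.

(iii) *The mean of $\rho^2$ at fixed $Q$ is*

$$
\langle\rho^2\,|\,Q\rangle=\frac{(1+p_1)^2+2Mp_2}{4M^2-1}. \tag{21}
$$

(iv) *We have $\langle h^M\,|\,Q\rangle\lesssim(1+p_1)^{2M}$.*

We prove (iv) first. Eq. (19) gives

$$
h\lesssim(1+\operatorname{tr}c^\dagger c/N)^2+N^{-2}\sum_{j,l}R_jR_l\bigl(Z_{jj}Z_{ll}+|Z_{jl}|^2\bigr),
$$

where $Z$ is written in an eigenbasis of $R$, with eigenvalues $R_j$. The matrix $Z$ belongs to $\mathcal C(N-M,M)$, so its elements have bounded moments of order $2M$. Minkowski's inequality yields

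$$
\mathrm E(h^M\,|\,c)\lesssim(1+\operatorname{tr}c^\dagger c/N)^{2M}. \tag{22}
$$

We multiply by a nonnegative continuous test function of $c^\dagger c/N$ with compact support, average, and apply Fatou's lemma. This proves (iv).

For (iii) we apply Eq. (18) to $Z$, with $s=M$ and $Y=R/N$. Here $\operatorname{tr}Y\to1+p_1$ and $\operatorname{tr}Y^2\to p_2$. The limit is taken with the same test functions. Since $\rho^2\le h$ and $M\ge2$, Eq. (22) provides the required uniform integrability.

## 3. Asymptotic Expansion for Small $t$

### 3.1 Reduction to Traces

The group $\mathrm U(M)$ acts irreducibly by conjugation on the traceless Hermitian matrices, a space of dimension $M^2-1$. Since $\operatorname{tr}\Lambda^2=M$, a Haar-random conjugate of $\Lambda$ is a vector in this space with mean zero and covariance $M/(M^2-1)$ times the identity.

By property (i), we may treat $\Sigma$ and $\Lambda$ in Eq. (13) as two such vectors, independent of each other and of $\mathcal T$. With $\kappa=M^2/(M^2-1)^2$ this gives $\langle f\rangle=0$ and

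$$
\langle f^2\rangle=\kappa\,(M^2-1),\qquad \langle f\Delta f\rangle=-4\kappa\,\langle\operatorname{Tr}\mathcal T\rangle,\qquad \langle(\Delta f)^2\rangle=16\kappa\,\langle\operatorname{Tr}\mathcal T^\dagger\mathcal T\rangle . \tag{23}
$$

Here $\operatorname{Tr}$ is the trace of a linear map. Because $\mathcal T(1)=0$, it may be taken over all $M\times M$ matrices. In an eigenbasis of $Q$, with eigenvalues $q_j$, the matrix units $E_{jl}$ obey

$$
\mathcal T(E_{jl})=\bigl[p_1(q_j+q_l)+i\rho\,(q_j-q_l)\bigr]E_{jl}-2\delta_{jl}\,q_j\,Q . \tag{24}
$$

Summation over $j$ and $l$ yields

$$
\operatorname{Tr}\mathcal T=2(Mp_1^2-p_2),\qquad \operatorname{Tr}\mathcal T^\dagger\mathcal T=2(\rho^2u+v), \tag{25}
$$

where

$$
u=Mp_2-p_1^2,\qquad v=Mp_1^2p_2+p_1^4+2p_2^2-4p_1p_3 .
$$

In view of Eq. (21), we need only moments of $Q$ of degree at most four.

### 3.2 Moments of the Time-Delay Matrix

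We use the classical Bartlett decomposition [18] of the Wishart matrix in (ii). It states that $\Gamma=BB^\dagger$ with $B$ upper triangular, where the $B_{jj}^2$ are independent and have densities proportional to $x^{M+j-1}e^{-x}$. In particular $Q_{11}=B_{11}^{-2}$. All diagonal elements of $Q$ have the same distribution, so $\langle p_1^a\rangle$ with $a>0$ is finite exactly when $a<M+1$. Property (iv) and Jensen's inequality then give

$$
\langle h^\gamma\rangle<\infty\qquad\text{for }\gamma<(M+1)/2 . \tag{26}
$$

Let $\lambda$ be a partition of $n\le M$. Consider the matrix representing $Q$ in the irreducible representation $\lambda$ of $\mathrm{GL}(M)$; its trace is the Schur function $s_\lambda(Q)$. By unitary invariance, its average is a multiple of the identity. Its diagonal element on the highest-weight vector is $\prod_jB_{jj}^{-2\lambda_j}$, with average $\prod(M+j-l)^{-1}$. The last product runs over the boxes $(j,l)$ of $\lambda$.

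The dimension of the representation is $(d_\lambda/n!)\prod(M+l-j)$, where $d_\lambda$ is the dimension of the corresponding representation of the symmetric group. We recover the result of Ref. [15],

$$
\langle s_\lambda(Q)\rangle=\frac{d_\lambda}{n!}\prod_{(j,l)\in\lambda}\frac{M+l-j}{M-l+j}. \tag{27}
$$

Products of the $p_m$ follow from Frobenius' formula $p_{\mu_1}p_{\mu_2}\cdots=\sum_\lambda\chi^\lambda(\mu)s_\lambda$ and the character tables for $n\le4$. We abbreviate

$$
x_j=\frac{M+j}{M-j},\qquad [x]_\pm=x\pm\frac1x,\qquad D_n=\prod_{j=1}^{n-1}(M^2-j^2).
$$

The moments are listed in Table 1.

**Table 1.** Moments of $Q$. The first two rows hold for $M\ge2$, and the others are used for $M\ge4$.

| Moment | From Eq. (27) | Value |
|---|---|---|
| $\langle p_1^2\rangle$ | $\frac12[x_1]_+$ | $(M^2+1)/D_2$ |
| $\langle p_2\rangle$ | $\frac12[x_1]_-$ | $2M/D_2$ |
| $\langle p_1^3\rangle$ | $\frac16([x_1x_2]_++4)$ | $(M^4+M^2+4)/D_3$ |
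| $\langle p_1p_2\rangle$ | $\frac16[x_1x_2]_-$ | $2M(M^2+2)/D_3$ |
| $\langle p_1^4\rangle$ | $\frac1{24}([x_1x_2x_3]_++9[x_2]_++4)$ | $(M^6-2M^4+M^2+24)/D_4$ |
| $\langle p_1^2p_2\rangle$ | $\frac1{24}([x_1x_2x_3]_-+3[x_2]_-)$ | $2M(M^4+M^2+10)/D_4$ |
| $\langle p_2^2\rangle$ | $\frac1{24}([x_1x_2x_3]_+-3[x_2]_++4)$ | $4(M^4+8M^2-3)/D_4$ |
| $\langle p_1p_3\rangle$ | $\frac1{24}([x_1x_2x_3]_+-2)$ | $6(M^2+1)^2/D_4$ |

### 3.3 Leading Terms

The first two rows of the table give $\langle\operatorname{Tr}\mathcal T\rangle=2M$ and $\langle u\rangle=1$. For $M\ge4$ we put $D=(M^2-4)(M^2-9)$. The remaining rows give

$$
\langle p_1u\rangle=\frac{M^2+4}{M^2-4},\qquad \langle p_1^2u\rangle=\frac{M^4+5M^2+24}{D},
$$

$$
\langle p_2u\rangle=\frac{2M(M^2+16)}{D},\qquad \langle v\rangle=\frac{3M^4-13M^2+24}{D}.
$$

From Eq. (21) we obtain

$$
\langle\rho^2u\rangle=\frac{\langle u\rangle+2\langle p_1u\rangle+\langle p_1^2u\rangle+2M\langle p_2u\rangle}{4M^2-1}=\frac{8M^4+46M^2-12}{(4M^2-1)D}=\frac{2M^2+12}{D}.
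$$

Hence $\langle\rho^2u+v\rangle=(3M^4-11M^2+36)/D$. We insert Eqs. (23) and (25) into Eq. (9) and arrive at

$$
C\simeq\frac{M^2}{(M^2-1)^2}\left[\frac{M^2-1}{4}-4M\,t+\frac{16\,(3M^4-11M^2+36)}{(M^2-4)(M^2-9)}\,t^2\right], \tag{28}
$$

with the last term omitted for $M=2$. This is Eq. (1).

The reason for the omission is visible in Eq. (24). For $M=2$, the term $(j,l)=(1,2)$ alone shows that $\operatorname{Tr}\mathcal T^\dagger\mathcal T\ge p_1^4$, and $\langle p_1^4\rangle$ diverges. Thus $\langle(\Delta f)^2\rangle=\infty$. In Appendix 5.3 we deduce that

$$
t^{-2}\,\liminf_{N\to\infty}\bigl[C_N(t,2)-C_{AE}(t,2)\bigr]\longrightarrow+\infty\qquad(t\to0^+). \tag{29}
$$

## 4. Summary and Conclusions

We have derived the small-$t$ expansion (1) for the GUE model with two equal ideal leads. The calculation consists of the formula (13) for the Laplacian, the factorization (17), and eight moments of an inverse Wishart matrix. Graded integrals and their boundary terms do not occur. The poles of the quadratic coefficient at $M=2$ and $M=3$ come from the moments of the delay times.

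The method also yields the error bound (6). For $M=2$, Eq. (29) shows that $C(t,2)$ cannot be analytic at $t=0$, as Ref. [5] had suggested on the basis of a divergent coefficient and of numerical data. The cause is the algebraic tail of the distribution of delay times. We have not determined the precise form of the singular term.

## 5. Appendices

### 5.1 Equivalence of the Two Ensembles

The argument is of the kind used by Aizenman and Warzel [19] for the trace of the resolvent. Let $\varepsilon_j$ and $\phi_j$ be the eigenvalues and normalized eigenvectors of $H$, and let $\xi_j=w^\dagger\phi_j$. By Eq. (4), $(S,Q,\rho,h)$ is a continuous function, independent of $N$, of the sums

$$
w^\dagger H^{-m}w=\sum_j\xi_j\xi_j^\dagger\,\varepsilon_j^{-m},\qquad \operatorname{tr}H^{-m}=\sum_j\varepsilon_j^{-m},\qquad m=1,2,3. \tag{30}
$$

It suffices to show that these sums have a joint limiting distribution common to both ensembles. We use three standard facts.

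(a) The matrix of eigenvectors may be taken Haar distributed and independent of the eigenvalues. The $\xi_j$ are therefore exchangeable and have bounded fourth moments. Any fixed number of them converge to independent standard complex Gaussian vectors.

(b) The eigenvalues form a determinantal process whose kernel $P(x,x')$ is an orthogonal projection. On bounded intervals this process converges in distribution to the sine process of density $1/\pi$. See Refs. [17,20] for the GUE and the circular unitary ensemble. In the Cauchy case, $\varepsilon_j=N\cot(\theta_j/2)$, where the $\theta_j$ are the eigenphases of the circular ensemble.

(c) The mean level density $\nu(x)=P(x,x)$ is even, and bounded uniformly in $x$ and $N$. In the Cauchy case it equals $1/[\pi(1+x^2/N^2)]$. For the GUE the bound is part 3 of Theorem 1 in Ref. [21].

By (a) and (b), the sums (30) restricted to $|\varepsilon_j|\le L$ have a common joint limit for every fixed $L\ge1$. To estimate the rest, let $y(x)=x^{-m}$ for $|x|>L$ and $y(x)=0$ otherwise.

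At fixed eigenvalues, exchangeability bounds the mean square of each omitted sum by a constant times

$$
\sum_jy(\varepsilon_j)^2+\Bigl(\sum_jy(\varepsilon_j)\Bigr)^2 .
$$

By (c), the first term has mean $\int y^2\nu=O(1/L)$. The mean of $\sum_jy(\varepsilon_j)$ vanishes for odd $m$ and is $O(1/L)$ for $m=2$. Its variance is

$$
\tfrac12\iint\bigl(y(x)-y(x')\bigr)^2|P(x,x')|^2\,\mathrm dx\,\mathrm dx'\le2\int y^2\nu=O(1/L).
$$

The omitted sums therefore tend to zero in probability for $L\to\infty$, uniformly in $N$. Hence the full sums converge in distribution, with the same limit in both ensembles.

### 5.2 The Remainder

The derivatives of $f$ are unbounded, and we justify Eq. (9) by cutting off large values of $h$. We put $k=1$ for $M=2$ and $k=2$ for $M\ge4$. The exponents in Eq. (6) satisfy $k<\gamma\le k+1$, and $\langle h^\gamma\rangle<\infty$ by Eq. (26). At $t=0$, Eq. (9) follows from the convergence in distribution of the bounded function $f$. Let $0<t\le1$.

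*Bounds on derivatives.* Let each $G_i$ stand for $G$ or $G^\dagger$. We assign the degree $m$ to a trace $\operatorname{tr}(G_1\cdots G_m)$ with $m\ge1$, and to the elements of $w^\dagger G_0G_1\cdots G_mw$ with $m\ge0$. The degree of a product is thus the number of propagators minus the number of pairs $w,w^\dagger$. The function $f$ has degree 0, and $h$ has degree 2.

Eqs. (3), (11) and (15) give

$$
\|w^\dagger Gw\|\le1,\qquad \|G^\dagger w\|^2=\|Gw\|^2\le p_1\le h^{1/2},\qquad |\operatorname{tr}G|\le h^{1/2},\qquad \operatorname{tr}G^\dagger G\le h .
$$

Every product of degree $m$ is therefore bounded by $h^{m/2}$.

By Eq. (12), the Laplacian of a product, or the scalar product of the gradients of two products, is a sum of products with two more propagators and the same number of factors $w$. No factor $N$ arises, because each $V_a$ stands between two propagators. These operations raise the total degree by two. The operator $H\cdot\nabla$ preserves the degree, since $H\cdot\nabla G=GHG=iGww^\dagger G-G$. In particular, $\mathcal Lf=\Delta f+O(1/N)$ uniformly in $H$.

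We fix a smooth decreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and we put $f_r=\chi(h/r)f$ for $r\ge1$. This function vanishes near the singularities of $G$. At fixed $N$ it is smooth with bounded derivatives, so it lies in the domain of every power of $\mathcal L$.

By the chain rule, $\mathcal L^mf_r$ is a sum of terms $r^{-j}\chi^{(j)}(h/r)$ times products of degree at most $2m+2j$, with coefficients bounded in $N$. Hence, for $m\le3$,

$$
|\mathcal L^mf_r|\lesssim h^m\,\mathbf 1_{h\le2r},\qquad \mathcal L^mf_r=\mathcal L^mf\quad\text{where }h<r . \tag{31}
$$

*Taylor's formula.* Let $A=-\tau\mathcal L\ge0$ and $e_k(x)=e^{-x}-\sum_{m\le k}(-x)^m/m!$. For $x\ge0$ we have $|e_k(x)|\le\min(x^k,x^{k+1})$.

We take $r=1/t$ and $r'>r$, and we write $f_{r'}=f_r+\eta$. By the spectral theorem and Eq. (31),

$$
\begin{aligned}
|\langle f_{r'}\,e_k(A)f_{r'}\rangle_N|&\le2\langle\eta\,A^k\eta\rangle_N+2\langle f_r\,A^{k+1}f_r\rangle_N\\
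&\lesssim\bigl\langle(\tau h)^k\,\mathbf 1_{r\le h\le2r'}\bigr\rangle_N+\bigl\langle(\tau h)^{k+1}\,\mathbf 1_{h\le2r}\bigr\rangle_N .
\end{aligned} \tag{32}
$$

The averages on the right are those of bounded upper semicontinuous functions of $h$, and $\tau\to2t$. Their upper limit for $N\to\infty$ is therefore $\lesssim t^\gamma\langle h^\gamma\rangle$, independently of $r'$.

*Removal of the cutoff.* The average on the left of Eq. (32) equals

$$
\langle f_{r'}e^{\tau\mathcal L}f_{r'}\rangle_N-\langle f_{r'}^2\rangle_N-\tau\langle f_{r'}\mathcal Lf_{r'}\rangle_N-\tfrac12\tau^2\langle(\mathcal Lf_{r'})^2\rangle_N , \tag{33}
$$

without the last term if $k=1$. We let first $N\to\infty$ and then $r'\to\infty$, avoiding any atoms of the limiting distribution of $h$.

Since $e^{\tau\mathcal L}$ does not increase the supremum norm, the first term differs from $\langle fe^{\tau\mathcal L}f\rangle_N$ by at most $2M^2$ times the probability that $h\ge r'$. This error vanishes in the double limit.

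In the other averages, Eq. (31) shows that the region $r'\le h\le2r'$ contributes $\lesssim\langle h^k\mathbf 1_{h\ge r'}\rangle$ for $N\to\infty$. This tends to zero for $r'\to\infty$. In the region $h<r'$ the integrands are $f^2$, $f\Delta f$ and $(\Delta f)^2$, up to terms of order $1/N$. These are continuous functions of $(S,Q,\rho)$ and are bounded in that region. Their averages tend to $\langle f^2\rangle$, $\langle f\Delta f\rangle$ and $\langle(\Delta f)^2\rangle$ in the double limit.

Together with Eq. (8) and $\langle f\rangle_N\to\langle f\rangle$, this proves Eq. (9) with an error $\lesssim t^\gamma\langle h^\gamma\rangle$. The proof of Eq. (6) is complete.

### 5.3 The Case of Two Channels

We finally prove Eq. (29), which is not needed for Eq. (6). Let $M=2$, and let $\delta(t)$ be the lower limit that appears in Eq. (29). We fix $r$, now independent of $t$, and put

$$
\psi=\chi(h/r)\,\Delta f,\qquad I_r=\langle\chi(h/r)(\Delta f)^2\rangle .
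$$

By monotone convergence, $I_r\to\langle(\Delta f)^2\rangle=\infty$ for $r\to\infty$, and we may assume $I_r>0$. The counting of degrees in Appendix 5.2 gives $|\mathcal L^2\psi|\lesssim r^3$.

For $x\ge0$ we have $e_1(x)\ge0$ and $|\sqrt{2e_1(x)}-x|\le x^2$. For $r'>2r$, the Schwarz inequality therefore yields

$$
\bigl[2\langle f_{r'}e_1(A)f_{r'}\rangle_N\,\langle\psi^2\rangle_N\bigr]^{1/2}\ge\bigl|\langle f_{r'}\sqrt{2e_1(A)}\,\psi\rangle_N\bigr|\ge\tau\,|\langle\psi\,\mathcal Lf_{r'}\rangle_N|-O(r^3\tau^2).
$$

For $N\to\infty$, the average $\langle\psi\,\mathcal Lf_{r'}\rangle_N$ tends to $I_r$, and the limit of $\langle\psi^2\rangle_N$ is at most $I_r$. We remove the cutoff $r'$ as in Eq. (33) and obtain

$$
[8\,\delta(t)\,I_r]^{1/2}\ge2tI_r-O(r^3t^2).
$$

Hence $\liminf_{t\to0^+}\delta(t)/t^2\ge I_r/2$ for all large $r$, which proves Eq. (29).
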